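# Minimax Limits for Tilted Local Effects with Many Covariates and a Linear Instrument Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponentially tilted local average treatment effect of Rakshit, Levis and Keele is identified without positivity, but their estimator requires accurate nuisance regressions. We determine how far that requirement can be relaxed when the instrument is linear in $p$ covariates, with unrestricted coefficients and i.i.d. sub-Gaussian errors of unknown law. The outcome is bounded, the tilt $\delta$ is fixed, and the complier share exceeds a small constant. No regression model is imposed on the treatment or the outcome.

Our main result is a finite-sample minimax lower bound that holds for every design matrix. We match it for balanced designs, in which no unit has much less than the average share of the residual degrees of freedom. For such designs, root-$n$ estimation is possible exactly when $n-p$ is of order $n$, and consistent estimation exactly when $n-p=n^{1-o(1)}$. If $n-p\asymp n/(\log n)^\gamma$, the minimax error is $n^{-1/\{2\max(1,\gamma)\}+o(1)}$.

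We also correct the efficiency bound, for standard Gaussian errors and leverages $h_i$ bounded away from one. At a null distribution, the usual factor $e^{\delta^2}-1$ is replaced by the average of $e^{\delta^2/(1-h_i)}-1$. This constant is sharp as the fraction of units responding to the instrument tends to zero.

## 1 Introduction

Many instruments used in practice are continuous, such as a surgeon's tendency to operate or the distance to a hospital. They are usually credible only after adjustment for covariates. The richer the adjustment, the less plausible it is that every unit could have received every value of the instrument.

Rakshit, Levis and Keele (2024) addressed this difficulty by exponentially tilting the conditional distribution of the instrument, building on Kennedy (2019) and Díaz and Hejazi (2020). The resulting local average treatment effect (LATE) is identified without positivity. Their estimator is efficient if its nuisance regressions are consistent and a product of their errors is $o_P(n^{-1/2})$. They left minimax lower bounds for future work. For the numerator of the estimand, Schindl, Shen and Kennedy (2024) proved a lower bound of order $\sqrt{\delta/n}$. That bound holds the exposure density fixed, so it does not measure the cost of adjusting for covariates.

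A separate literature studies this cost for other estimands. Linear regression coefficients can be estimated with a number of controls $p$ proportional to $n$ (Cattaneo, Jansson and Newey 2018). Two-step estimators, including those for marginal treatment effects, acquire a first-order bias when $p$ is of order $\sqrt n$ (Cattaneo, Jansson and Ma 2019). With a logistic propensity score and no outcome model, Su et al. (2023) obtain root-$n$ rates up to about $p=n^{2/3}$. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) reach the proportional regime by also modeling the outcome and restricting the covariate distribution. None of these results locates the point at which estimation of a tilted effect becomes impossible.

We locate that point for an instrument that is linear in the covariates. This model includes the instrument in the simulations of Rakshit et al. It also allows errors with bounded support, under which positivity can fail completely.

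We first prove a lower bound for every design matrix. It shows that no estimator is uniformly consistent even with $n-p=n^{0.99}$ residual degrees of freedom. Next, we construct estimators that use no outcome model and no knowledge of the error law beyond a sub-Gaussian bound. For balanced designs they attain the thresholds and the exponent of the lower bound. Finally, for Gaussian errors and a small responsive population, we show that the usual efficiency bound is unattainable when $p$ is proportional to $n$, and we identify its replacement.

The lower bound combines moment matching (Lepski, Nemirovski and Spokoiny 1999) with a comparison to an erasure channel, in the spirit of Polyanskiy and Wu (2017). The comparison reduces the problem to leverage scores after random deletion of units, whose first moment was bounded by Cohen et al. (2015). We need bounds on all their moments.

## 2 Preliminaries

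### 2.1 Notation

We observe an instrument $Z_i$, a binary treatment $A_i$ and an outcome $Y_i$ for $n$ independent units. The covariates $x_i$ are fixed until Section 5.1. They form the rows of a matrix $\mathbf X$ of rank $p<n$.

Let $M$ be the orthogonal projection onto the orthogonal complement of the column space of $\mathbf X$, and put
$$\rho_i=M_{ii},\qquad \rho=\frac1n\sum_i\rho_i=1-\frac pn,\qquad \rho_*=\min_i\rho_i .$$
Thus $1-\rho_i$ is the leverage of unit $i$. A sequence of designs is *balanced* if $\rho_*\ge b\rho$ for a fixed $b>0$. For example, hospital indicators are balanced when each hospital has at least two patients.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The inner product of $L^2(\phi)$ is $\langle\cdot,\cdot\rangle$, and $H_0,H_1,\dots$ are the orthonormal Hermite polynomials. The tilt $\delta>0$ is fixed, and $\kappa=\Phi(\delta/\sqrt2)-1/2$.

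### 2.2 Assumptions

**Assumption 1 (Valid monotone instrument).** $A_i=1(Z_i\ge T_i)$ and $Y_i=Y_i^{A_i}$, where $T_i\in[-\infty,\infty]$ and $|Y_i^0|,|Y_i^1|\le1$. The vector $(T_i,Y_i^0,Y_i^1)$ is independent of $Z_i$, and its law is an arbitrary function of $x_i$.

**Assumption 2 (Linear instrument).** $Z_i=x_i^\top\beta+\varepsilon_i$ for an arbitrary $\beta$. The errors are i.i.d. with an unknown density, and $m(t):=\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$.

Assumption 1 is the latent threshold form of the conditions of Rakshit et al., with bounded outcomes. Assumption 2 is additional. It implies $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2\le1$ and $m\ge1$. Any other known sub-Gaussian constant reduces to this one by rescaling $Z$ and $\delta$.

## 3 Formulation of the Estimation Problem

### 3.1 Estimand and risk

Tilting the instrument density by $e^{tz}$ gives the likelihood ratio $e^{t\varepsilon_i}/m(t)$. For $B\in\{A,Y\}$ define
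$$\theta^B(t)=\frac1n\sum_i\mathbb E\Big[B_i\Big\{\frac{e^{t\varepsilon_i}}{m(t)}-1\Big\}\Big],\qquad \psi=\frac{\theta^Y(\delta)}{\theta^A(\delta)} .$$
By Proposition 3 of Rakshit et al., $\psi$ is the $\delta$-tilted LATE under the empirical covariate distribution. Its denominator is the share of compliers.

**Assumption 3 (Relevance).** $\theta^A(\delta)\ge c_0$, for a fixed $c_0\in(0,\kappa/2)$.

Let $\mathcal P$ consist of the laws satisfying Assumptions 1–3. The minimax error for the given design is
$$\mathcal R_n=\inf\Big\{r:\ \text{some }\hat\psi\text{ has }\sup_{P\in\mathcal P}P(|\hat\psi-\psi|>r)\le\tfrac14\Big\}.$$

### 3.2 A least favorable family

Our lower bounds use the following family. Fix $\eta\in(0,1/2]$. Call $f=(f_1,\dots,f_n)$ *admissible* if each $f_i$ is continuously differentiable, vanishes at $\pm\infty$ and satisfies $|f_i'|\le2\eta\phi$, and if $f_i=f_j$ whenever $x_i=x_j$.

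Under $P_{\beta,f}$ the errors are standard normal and the potential outcomes take values $\pm1$. With probability $1-\eta$, a unit is *unresponsive*. It is then an always-taker or a never-taker with equal probability, and its potential outcomes are fair signs. Otherwise the unit is *responsive*, with $T_i=x_i^\top\beta+U_i$ for a standard normal $U_i$, and
$$\mathbb E(Y_i^1\mid U_i)=-\mathbb E(Y_i^0\mid U_i)=\frac{f_i'(U_i)}{2\eta\phi(U_i)} .$$
All these latent variables are independent of the errors, so Assumptions 1 and 2 hold.

Integrating over $U_i$ gives, for $a=0,1$,
$$\mathbb E\{Y_i1(A_i=a)\mid\varepsilon_i\}=\tfrac12f_i(\varepsilon_i),\qquad P(A_i=a\mid\varepsilon_i)\ge\tfrac12(1-\eta).\tag{1}$$
With $w_r(x)=\exp\{\delta x/r-\delta^2/(2r^2)\}-1$, we also have
$$\theta^A(\delta)=\eta\kappa,\qquad \psi=\frac1{n\eta\kappa}\sum_i\langle f_i,w_1\rangle.\tag{2}$$

## 4 Main Results

### 4.1 Lower bound

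**Theorem 1.** *There is $c>0$, depending only on $\delta$, such that for every design matrix and every integer $k\ge1$,*
$$\mathcal R_n\ \ge\ c\,\frac{(\delta/4)^k}{\sqrt{k!}}\,\min\Big\{1,\frac1{\sqrt{n\omega_k}}\Big\},\qquad \omega_k=\min\big\{1,\ (512\rho)^k+2^{1-1/(128\rho)}\big\}.$$
*The bound holds even if the errors are known to be standard normal.*

All proofs are in the Appendix. To interpret the bound, note that the tilt gives weight $\delta^k/\sqrt{k!}$ to the degree-$k$ Hermite component of the outcome regression. Since $\beta$ is unknown, the error $\varepsilon_i$ is seen only through a residual whose squared correlation with it is $\rho_i$. The degree-$k$ component therefore carries information of order roughly $n\rho^k$. If $\rho$ is polynomially small, some component of fixed degree is undetectable, yet it changes $\psi$ by a constant.

The treatments and outcomes of the other units also carry information about $\beta$. The main work in the proof is to show that this cannot help much, whatever the design.

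### 4.2 Estimation

Let $\hat e_i=(MZ)_i/\rho_i$ be the leave-one-out least squares residual. Fix $L\ge1$ and $0<t\le L\sqrt{\rho_*}$, and set
$$a_{ij}=tM_{ij}/\rho_i,\qquad V_i=e^{t\hat e_i}=\exp\Big(\sum_ja_{ij}\varepsilon_j\Big).$$
Since $a_{ii}=t$, any bounded function $B_i$ of the variables of unit $i$ satisfies
$$\frac{\mathbb E(B_iV_i)}{\mathbb EV_i}=\frac{\mathbb E(B_ie^{t\varepsilon_i})}{m(t)},\qquad \log\mathbb EV_i=\sum_j\log m(a_{ij}).\tag{3}$$
So the error in estimating $\beta$ only multiplies each expected weight by a constant. This is the identity behind corrected scores for measurement error (Nakamura 1990).

Here the constants $\mathbb EV_i$ are unknown and differ between units. We estimate them in three steps.

1. Let $q=\lceil\log^2n\rceil$. Define $v_i\in\mathbb R^q$ by $v_{il}=\sum_ja_{ij}^2\cos\{l\arccos(a_{ij}/L)\}$ for $0\le l<q$. This is well defined because $\sum_ja_{ij}^2=t^2/\rho_i\le L^2$.
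2. Start with $I=\{1,\dots,n\}$ and $\Gamma=\mathrm{Id}+\sum_{i\in I}v_iv_i^\top$. While some $i\in I$ has $v_i^\top\Gamma^{-1}v_i>n^{-1/4}$, delete it and update $\Gamma$. This step follows the outlier removal of Dunagan and Vempala (2004).
3. Let $\hat\vartheta$ minimize $\mathcal L(y)=\sum_{i\in I}(e^{v_i^\top y}-V_iv_i^\top y)+\|y\|^2/2$.

Then put
$$\hat\theta^B(t)=\frac1n\sum_{i\in I}B_i\big(V_ie^{-v_i^\top\hat\vartheta}-1\big).$$

**Proposition 1.** *Suppose $\Lambda:=e^{L^2}/\rho_*=n^{o(1)}$. There is an absolute constant $C_0$ such that, for all large $n$,*
$$P\big\{|\hat\theta^B(t)-\theta^B(t)|>y\Lambda^{C_0}/\sqrt n\big\}\le y^{-2}+n^{-1/10}.$$
*This holds uniformly over $y>0$, $0<t\le L\sqrt{\rho_*}$, $B\in\{A,Y\}$ and laws satisfying Assumptions 1 and 2.*

If $\rho_*$ is bounded away from zero, the ratio $\hat\theta^Y(\delta)/\hat\theta^A(\delta)$ is thus root-$n$ consistent on $\mathcal P$. It fits no treatment or outcome regression, and the fitted values for the instrument need not be consistent.

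When $\rho_*$ is very small, the weights at $t=\delta$ are too variable. We then estimate the curve at small tilts and extrapolate. Let $\mathcal G$ be the set of pairs $(G^Y,G^A)$ of entire functions that are real on the real line, are bounded in modulus by $2e^{|z|^2/2}$, and have $G^A(\delta)\ge c_0$.

For an integer $k\le1/\rho_*$, take $L=\sqrt k$ and $t_j=j\sqrt{\rho_*/k}$ for $j=1,\dots,k$. Choose a pair in $\mathcal G$ that minimizes, to within $1/n$,
$$\max_j\big|G^Y(t_j)\hat\theta^A(t_j)-G^A(t_j)\hat\theta^Y(t_j)\big|,\tag{4}$$
and set $\hat\psi_k=G^Y(\delta)/G^A(\delta)$. The choice can be made measurably from a countable subset that is dense under locally uniform convergence.

### 4.3 Asymptotic theory

These two estimators match Theorem 1 in the following sense.

**Theorem 2.** *Consider a balanced sequence of designs, and let $k_n=\log n/\log(e/\rho)$.*

*(i) $\mathcal R_n\asymp n^{-1/2}$ if and only if $\liminf\rho>0$.*

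*(ii) $\mathcal R_n\to0$ if and only if $k_n\to\infty$, that is, $n-p=n^{1-o(1)}$.*

*(iii) If $k_n\to\infty$, then*
$$\log(1/\mathcal R_n)=\{\tfrac12+o(1)\}\min(\log n,\ k_n\log k_n).$$

*The lower bounds on $\mathcal R_n$ in all three parts hold without balance.*

For example, if $\rho\asymp(\log n)^{-\gamma}$ with $\gamma>0$, then $k_n\log k_n\sim\gamma^{-1}\log n$. The minimax error is $n^{-1/2+o(1)}$ for $\gamma\le1$ and $n^{-1/(2\gamma)+o(1)}$ for $\gamma>1$.

We next consider the constant in the root-$n$ regime. Fix $\eta$. Call an estimator *regular with variance $v$* if
$$\sqrt n\,\eta\kappa\,(\hat\psi-\psi)\rightsquigarrow N(0,v)$$
along every sequence $P_{\beta,f}$ with arbitrary $\beta$ and with admissible $f$ satisfying $\max_i\|f_i\|_\infty=O(n^{-1/2})$. This definition requires uniformity in $\beta$. At $f=0$, the efficient influence function of Rakshit et al. is $Yw_1(\varepsilon)/(\eta\kappa)$, which corresponds to $v=e^{\delta^2}-1$.

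**Theorem 3.** *Suppose that $\rho_*\ge b>0$ and*
$$\sigma_n^2:=\frac1n\sum_i\big(e^{\delta^2/\rho_i}-1\big)\to\sigma^2 .$$

*(i) Every regular estimator has $v\ge(1-C\eta)\sigma^2$, where $C$ depends only on $\delta$ and $b$.*

*(ii) Let $W_i=\exp\{\delta\hat e_i-\delta^2/(2\rho_i)\}$. The estimator $\sum_iY_i(W_i-1)/\sum_iA_i(W_i-1)$ is regular with $v=\sigma^2$.*

By Jensen's inequality, $\sigma_n^2\ge e^{\delta^2/(1-p/n)}-1$. Hence, when $p/n$ has a positive limit and $\eta$ is small, no regular estimator attains the usual efficiency bound. Adjusting for covariates acts as an increase of the tilt from $\delta$ to $\delta/\sqrt{\rho_i}$. With $\delta=1$ and equal leverages, $\sigma^2$ is about 3.7 times the usual bound at $p=0.5n$, and about 86 times at $p=0.8n$.

## 5 Extensions

### 5.1 Random covariates

Rakshit et al. sample the covariates and target the population effect. The same limits apply in that setting for the Gaussian covariates of their simulations.

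**Proposition 2.** *Suppose the $x_i$ are i.i.d. $N(0,\mathrm{Id}_p)$, and define $\theta^A$, $\theta^Y$ and $\psi$ by averaging over this distribution. Then Theorem 1 holds for $k\le60(n-p)$, and conclusions (i)–(iii) of Theorem 2 hold.*

### 5.2 Bounded errors

Theorem 1 remains true if each error law must have compact support, with no common bound on the support. To see this, truncate the Gaussian errors symmetrically, which preserves Assumption 2. As the truncation point grows, the sample law converges in total variation and the quantities in (2) converge, uniformly in $\beta$. Assumption 3 eventually holds because $c_0<\kappa/2$.

### 5.3 Infinitesimal tilts

The limit of the estimand as $\delta\to0$ is $\sum_i\mathrm{Cov}(Y_i,Z_i)/\sum_i\mathrm{Cov}(A_i,Z_i)$. This limit is much easier to estimate. The statistic $n^{-1}\sum_iB_i\hat e_i$ is unbiased for $n^{-1}\sum_i\mathrm{Cov}(B_i,Z_i)$.

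The terms of $\sum_iB_i\hat e_i$ that involve unit $j$ are $B_j\hat e_j+\varepsilon_j\sum_{i\ne j}M_{ij}B_i/\rho_i$. Since $\|M-\operatorname{diag}M\|_{\rm op}\le1$, the Efron–Stein inequality bounds the variance of the statistic by $4/(n\rho_*^2)$.

For balanced designs, with average first-stage covariance bounded away from zero, the limit is therefore consistently estimable once $n-p\gg\sqrt n$. Every fixed positive tilt requires $n-p=n^{1-o(1)}$.

## 6 Discussion

Under a linear instrument model, the nuisance rate conditions of Rakshit et al. are not needed for root-$n$ estimation of the tilted LATE. For balanced designs, the thresholds and the exponent depend on the covariates only through the fraction of residual degrees of freedom.

Our lower bounds apply to any larger model, but the upper bounds rely on Assumption 2. The least favorable laws use unbounded $\beta$, and hence poor overlap, so bounded or sparse coefficients may give different limits. The estimator $\hat\psi_k$ serves to establish a rate, and we have not studied any of the estimators numerically. We have not treated tilts that grow with $n$, or found the exact variance bound when the responsive fraction is large.

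## Appendix: Proofs of Main Results

We use four standard facts.

**(F1)** If $F$ is a square-integrable function of independent variables and $F_j$ does not depend on the $j$th, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ (Efron–Stein; Boucheron et al. 2013, Theorem 3.1).

**(F2)** Suppose balls are placed in bins independently. If each of several events is decreasing in the contents of a different bin, their intersection has probability at most the product of their probabilities. This follows from negative association (Dubhashi and Ranjan 1998).

**(F3)** $|H_l(x)|\le e^{x^2/4}$ (Indritz 1961). For independent standard normals $\xi,\xi'$, Mehler's formula gives $\mathbb E\{H_l(\sqrt r\,\xi+\sqrt{1-r}\,\xi')\mid\xi\}=r^{l/2}H_l(\xi)$.

**(F4)** If a function is analytic and bounded by $C$ in the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, its $l$th Chebyshev coefficient has modulus at most $2C\varrho^{-l}$ (Trefethen 2019, Theorem 8.1).

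### A.1 Leverage after random deletion

Let $u_j$ be the $j$th column of $M$. For a set $S$ of units, let $Q_S$ be the orthogonal projection of $\mathbb R^S$ onto the row space of $(u_j)_{j\in S}$. Put $r_i(S)=(Q_{S\cup\{i\}})_{ii}\in[0,1]$.

The minimum-norm solution $y$ of $\sum_{j\in S\cup\{i\}}y_ju_j=u_i$ is the $i$th column of $Q_{S\cup\{i\}}$. It therefore satisfies
$$y_i=\|y\|^2=r_i(S).\tag{5}$$
In particular, $r_i(S)$ is decreasing in $S$ and is at least $\rho_i$.

**Lemma 1.** *Let $S$ contain each unit independently with probability $s>0$.*

*(a) $n^{-1}\sum_i\mathbb Er_i(S)\le\rho/s$.*

*(b) If $s=1/2$, there is a nonrandom set $I_0$ with $|I_0|\ge n/2$ such that $\mathbb E\{r_i(S)^k\}\le\omega_k$ for all $i\in I_0$ and $k\ge1$. Two units with equal covariates are both in $I_0$ or both outside it.*

*Proof.* (a) The quantity $r_i(S)$ is independent of $1(i\in S)$. Hence
$$s\sum_i\mathbb Er_i(S)=\mathbb E\sum_{i\in S}r_i(S)=\mathbb E\operatorname{tr}Q_S\le n-p .$$

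(b) If $\rho>1/128$, then $\omega_k=1$ and we take all units. Otherwise let $J=\lfloor1/(128\rho)\rfloor\ge1/(256\rho)$. Assign the members of $S$ independently and uniformly to classes $S_1,\dots,S_J$.

By (a), the average of $\mathbb Er_i(S_1)$ is at most $2J\rho\le1/64$. So $I_0=\{i:\mathbb Er_i(S_1)\le1/32\}$ has at least $n/2$ elements. Exchanging two units with equal covariates leaves $M$ unchanged, so it preserves $I_0$.

Fix $i\in I_0$ and call class $l$ bad if $r_i(S_l)>1/2$. Each class is bad with probability at most $1/16$. By (F2) and a union bound, the probability that at least $J/2$ classes are bad is at most
$$2^J16^{-J/2}=2^{-J}\le2^{1-1/(128\rho)}.$$

Suppose class $l$ is not bad, and write $r=r_i(S_l)$. Move the term $y_iu_i$ to the other side of the representation in (5) and divide by $1-r$. This expresses $u_i$ through $\{u_j:j\in S_l\setminus\{i\}\}$, with squared coefficient norm $r/(1-r)\le1$.

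These representations have disjoint supports. If there are more than $J/2$ of them, their average shows that $r_i(S)\le2/J\le512\rho$. Since $r_i(S)\le1$ always, the moment bound follows. ∎

### A.2 Information in the least favorable family

Let $\bar P_f$ be the law of $(MZ,A,Y)$ under $P_{\beta,f}$. It does not depend on $\beta$.

**Lemma 2.** *(a) Mix $P_{\beta,f}$ over $\beta\sim N(0,\tau^2\mathrm{Id})$. As $\tau\to\infty$, the total variation distance between the law of $\{(\mathrm{Id}-M)Z,\,MZ,\,A,\,Y\}$ and $\mathrm{Law}(\mathbf X\beta)\otimes\bar P_f$ tends to zero.*

*(b) Let $S$ contain each unit independently with probability $1-\eta$, and let $\bar\mu=\max_i\|f_i\|_\infty/(1-\eta)$. Then*
$$\mathrm{KL}(\bar P_f\,\|\,\bar P_0)\le\frac{1+\bar\mu^2}{2(1-\eta)^2}\sum_i\sum_{l\ge0}\langle f_i,H_l\rangle^2\,\mathbb E\{r_i(S)^l\}.$$

*Proof.* (a) We have $(\mathrm{Id}-M)Z=\mathbf X(\beta+\mathbf X^+\varepsilon)$, where $\mathbf X^+$ is the pseudoinverse. Also $(\varepsilon,A,Y)$ is independent of $\beta$. Conditioning on this vector bounds the distance by $\mathbb E\min(1,\|\mathbf X^+\varepsilon\|/\tau)$, which tends to zero.

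(b) The law of $(MZ,A)$ does not depend on $f$. Under $\bar P_0$, the outcomes are independent fair signs, independent of $(MZ,A)$. The divergence therefore equals $n\log2-\mathrm{Ent}(Y\mid MZ,A)$, where the conditional entropy is computed under $\bar P_f$.

Let $S$ be the set of unresponsive units. Let $\mathcal F_i$ be generated by three things:

- the residual vector $MZ$;
- the type, $U_j$ and potential outcomes of every unit $j\ne i$;
- the error $\varepsilon_j$ of every responsive unit $j\ne i$.

The treatment and outcome of an unresponsive unit do not depend on its error. So $(A_j,Y_j)$ is $\mathcal F_i$-measurable for every $j\ne i$. By the chain rule, and because conditioning reduces entropy,
$$\mathrm{KL}(\bar P_f\,\|\,\bar P_0)\le\sum_i\{\log2-\mathrm{Ent}(Y_i\mid\mathcal F_i,A_i)\}.$$
For a sign with mean $\mu$, the entropy falls short of $\log2$ by
$$\sum_{l\ge1}\frac{\mu^{2l}}{2l(2l-1)}\le\frac{\mu^2(1+\mu^2)}2 .$$
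The type, $U_i$ and potential outcomes of unit $i$ are independent of $(\varepsilon_i,\mathcal F_i)$. Thus (1) gives
$$|\mathbb E(Y_i\mid\mathcal F_i,A_i)|\le\frac{|\mathbb E\{f_i(\varepsilon_i)\mid\mathcal F_i\}|}{1-\eta}\le\bar\mu .$$

Now condition on the second and third items defining $\mathcal F_i$. The errors indexed by $S\cup\{i\}$ remain independent standard normals. The vector $MZ=\sum_ju_j\varepsilon_j$ reveals exactly their projection under $Q_{S\cup\{i\}}$.

Hence $\varepsilon_i=\sqrt r\,\xi+\sqrt{1-r}\,\xi'$ with $r=r_i(S)$ and $\xi,\xi'$ independent standard normals, and only the first term is revealed. By (F3),
$$\mathbb E\big[\mathbb E\{f_i(\varepsilon_i)\mid\mathcal F_i\}^2\big]=\sum_l\langle f_i,H_l\rangle^2\,\mathbb E\{r_i(S)^l\}.$$
Combining the last four displays proves (b). ∎

### A.3 Proof of Theorem 1

Take $\eta=1/2$, so that Assumption 3 holds by (2). Define
$$g_k(x)=\frac{(-1)^k}{\phi(x)}\frac{d^k}{dx^k}\{3\phi(3x)\}=3^{k+1}\sqrt{k!}\,H_k(3x)e^{-4x^2}.$$
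Integration by parts shows that $g_k$ is orthogonal in $L^2(\phi)$ to all polynomials of degree below $k$. It also gives $\langle g_k,w_1\rangle=\delta^ke^{-4\delta^2/9}$.

By (F3), $|g_k(x)|\le3^{k+1}\sqrt{k!}\,e^{-7x^2/4}$. Since $g_k'=xg_k-g_{k+1}$, there is an absolute constant $C_1$ with $|g_k'|\le C_14^k\sqrt{k!}\,\phi$. Put $g=g_k/(C_14^k\sqrt{k!})$. Then $|g'|\le\phi$ and $g$ vanishes at $\pm\infty$, so $|g|\le1/2$.

Let $\lambda=\frac12\min\{1,(n\omega_k)^{-1/2}\}$ and $f_i=\lambda g\,1(i\in I_0)$. This $f$ is admissible and has $\bar\mu\le1$. Only degrees $l\ge k$ contribute in Lemma 2(b), so Lemma 1(b) gives
$$\mathrm{KL}(\bar P_f\,\|\,\bar P_0)\le4n\lambda^2\langle g,g\rangle\,\omega_k\le\tfrac14 .$$
By Pinsker's inequality and Lemma 2(a), the two mixtures over $\beta$ are at total variation distance below $1/2$ when $\tau$ is large.

By (2), every component of the null mixture has $\psi=0$. Every component of the other has
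$$\psi=\Delta\ge\frac{\lambda e^{-4\delta^2/9}}{C_1\kappa}\,\frac{(\delta/4)^k}{\sqrt{k!}} .$$
An estimator with error below $\Delta/2$, with probability at least $3/4$ throughout $\mathcal P$, would force the distance to be at least $1/2$. Therefore $\mathcal R_n\ge\Delta/2$. ∎

### A.4 Proof of Proposition 1

In this subsection, $u\lesssim v$ means $u\le\Lambda^Cv$ for an absolute constant $C$. Note that $\Lambda\ge e$. The matrix $a=(a_{ij})$ satisfies
$$\sum_ja_{ij}^2\le L^2,\qquad \sum_ia_{ij}^2\le\|a\|_{\rm op}^2\le L^2/\rho_* .\tag{6}$$
By Assumption 2, moments of any fixed order of $V_i$ and of $V_i^{(j)}:=V_ie^{-a_{ij}\varepsilon_j}$ are $\lesssim1$.

**Lemma 3.** *If $B_i$ is a function of the variables of unit $i$, and $|B_i|\le z_i$ for constants $z_i$, then $\operatorname{Var}(\sum_iB_iV_i)\lesssim\sum_iz_i^2$.*

*Proof.* Apply (F1) to $F=\sum_iB_iV_i$ and $F_j=\sum_{i\ne j}B_iV_i^{(j)}$. Taylor's theorem gives
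$$\|V_i-V_i^{(j)}\|_2\lesssim|a_{ij}|,\qquad \|V_i-V_i^{(j)}-a_{ij}\varepsilon_jV_i^{(j)}\|_2\lesssim a_{ij}^2 .$$
The error $\varepsilon_j$ is independent of $\sum_{i\ne j}a_{ij}B_iV_i^{(j)}$. Using the second bound and then the first, we get
$$\|F-F_j\|_2\lesssim z_j+\Big\|\sum_{i\ne j}a_{ij}B_iV_i^{(j)}\Big\|_2+\sum_ia_{ij}^2z_i\lesssim z_j+\Big\|\sum_ia_{ij}B_iV_i\Big\|_2+\sum_ia_{ij}^2z_i .$$
Square and sum over $j$. The middle terms contribute at most $\|a\|_{\rm op}^2\sum_iz_i^2\,\mathbb EV_i^2$. By Cauchy–Schwarz and (6), the last terms contribute at most $(L^4/\rho_*)\sum_iz_i^2$. ∎

*Step 1: approximating the normalizing constants.* For real $|u|\le2L$, let $\mathbb E_u$ denote expectation under the error law tilted by $e^{u\varepsilon}$. Since $m(u)\ge1$, Jensen's inequality gives
$$e^{L\mathbb E_u|\varepsilon|}\le m(u+L)+m(u-L)\le2e^{9L^2/2}.$$
So $\mathbb E_u|\varepsilon|\le6L$. On the rectangle $|\operatorname{Re}z|\le2L$, $|\operatorname{Im}z|\le1/(12L)$, it follows that $|m(z)/m(\operatorname{Re}z)-1|\le1/2$.

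Thus $\log m$ is analytic on the rectangle and bounded there by $3L^2$. It vanishes to second order at zero, so $|z^{-2}\log m(z)|\le432L^4$ by the maximum principle. By (F4), the Chebyshev coefficients of $z^{-2}\log m(z)$ on $[-L,L]$ satisfy
$$|\vartheta_l|\le864L^4\{1+1/(12L^2)\}^{-l}.$$

Let $\vartheta=(\vartheta_l)_{l<q}$ and $c_i=e^{v_i^\top\vartheta}$. Since $L^2=o(\log n)$, the sum of $|\vartheta_l|$ over $l\ge q$ decays faster than any power of $n$. Equations (3) and (6) then give, for large $n$,
$$\|\vartheta\|\lesssim1,\qquad |\log c_i-\log\mathbb EV_i|\le n^{-2},\qquad \tfrac12\le c_i\lesssim1 .\tag{7}$$

*Step 2: few units are deleted.* Each deletion multiplies $\det\Gamma$ by $1-v_i^\top\Gamma^{-1}v_i\le\exp(-n^{-1/4})$. At every stage, $1\le\det\Gamma\le(1+nL^4)^q$. So at most $n^{1/4}q\log(1+nL^4)\le\sqrt n$ units are deleted.

The set $I$ is nonrandom, and all sums in the rest of this proof run over it. Write $\|y\|_\Gamma^2=y^\top\Gamma y$ and $\|y\|_*^2=y^\top\Gamma^{-1}y$. By Cauchy–Schwarz, $\|\sum z_iv_i\|_*^2\le\sum z_i^2$ for any scalars $z_i$.

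*Step 3: the fitted coefficients.* Put
$$\Xi=-\nabla\mathcal L(\vartheta)=\sum(V_i-c_i)v_i-\vartheta,\qquad \Upsilon=\sum B_iV_iv_i/c_i .$$
For nonrandom $y$, Lemma 3 and (7) give
$$\mathbb E(y^\top\Xi)^2+\operatorname{Var}(y^\top\Upsilon)\lesssim\|y\|_\Gamma^2,\qquad \|\mathbb E\Upsilon\|_*\lesssim\sqrt n.\tag{8}$$
Summing over a $\Gamma$-orthonormal basis shows that $\|\Xi\|_*^2+\|\Upsilon-\mathbb E\Upsilon\|_*^2$ has mean $\lesssim q$. Let $\mathcal E$ be the event that this quantity is at most $n^{1/9}$. For large $n$, $P(\mathcal E)\ge1-n^{-1/10}$.

If $\|y-\vartheta\|_\Gamma\le n^{1/8}$, then $|v_i^\top(y-\vartheta)|\le1$ for all $i\in I$. On this ellipsoid $\nabla^2\mathcal L\succeq\Gamma/(2e)$, so
$$\mathcal L(y)-\mathcal L(\vartheta)\ge\|y-\vartheta\|_\Gamma^2/(4e)-\|\Xi\|_*\|y-\vartheta\|_\Gamma .$$
By convexity, $\|\hat\vartheta-\vartheta\|_\Gamma\le4en^{1/18}$ on $\mathcal E$ for large $n$. With $d_i=v_i^\top(\hat\vartheta-\vartheta)$, we then have
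$$\sum d_i^4\le n^{-1/4}\|\hat\vartheta-\vartheta\|_\Gamma^4\le1 .$$

Let $\Omega=\nabla^2\mathcal L(\vartheta)$. This matrix is nonrandom and $\Omega\succeq\Gamma/2$, so $\|\Omega^{-1}y\|_\Gamma\le2\|y\|_*$. On $\mathcal E$, the first-order condition for $\hat\vartheta$ gives
$$\Omega(\hat\vartheta-\vartheta)=\Xi-\zeta,\qquad \zeta=\sum c_i(e^{d_i}-1-d_i)v_i,\qquad \|\zeta\|_*\lesssim1.\tag{9}$$

*Step 4: the estimator.* On $\mathcal E$, expanding $e^{-d_i}$ gives
$$n\hat\theta^B(t)=\sum B_i(V_i/c_i-1)-\Upsilon^\top(\hat\vartheta-\vartheta)+O\Big(\sum V_id_i^2\Big).$$
The remainder is $O\{(\sum V_i^2)^{1/2}\}$. Replacing $\Upsilon$ by $\mathbb E\Upsilon$ costs at most $4en^{1/9}$. Substituting (9), we obtain on $\mathcal E$
$$n|\hat\theta^B(t)-\theta^B(t)|\lesssim\Big|\sum B_i(V_i/c_i-1)-n\theta^B(t)\Big|+\big|(\Omega^{-1}\mathbb E\Upsilon)^\top\Xi\big|+\Big(\sum V_i^2\Big)^{1/2}+\sqrt n .$$

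Each term on the right has second moment $\lesssim n$. For the first, use Lemma 3, (3) and (7), and note that each deleted unit contributes at most 2 in absolute value to $n\theta^B(t)$. For the second, use (8). For the third, use $\mathbb EV_i^2\lesssim1$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

*Lower bounds.* Theorem 1 with $k=1$ shows that $\sqrt n\,\mathcal R_n$ is bounded away from zero. It also shows that $\sqrt n\,\mathcal R_n\to\infty$ along any subsequence on which $\rho\to0$.

If $k_n\not\to\infty$, then $\rho\le n^{-a}$ along a subsequence, for some $a>0$. With $k=\lceil1/a\rceil$, the quantity $n\omega_k$ is bounded on that subsequence. Hence $\mathcal R_n\not\to0$.

Now let $k_n\to\infty$ and fix $\epsilon\in(0,1)$. For those $n$ with $k_n\log k_n\ge(1-\epsilon)\log n$, the case $k=1$ gives
$$\log(1/\mathcal R_n)\le\frac{1+o(1)}{2(1-\epsilon)}\min(\log n,\ k_n\log k_n).$$
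For the remaining $n$, we have $k_n\le(e/\rho)^{1-\epsilon}$. Along them, $\rho\to0$ and $\log n=k_n\log(e/\rho)=o(1/\rho)$. Take
$$k=\big\lceil\log n/\log\{1/(512\rho)\}\big\rceil=\{1+o(1)\}k_n .$$
Then $n\omega_k\le2$ eventually, and Theorem 1 gives $\log(1/\mathcal R_n)\le\frac12k\log k+O(k)$. Letting $\epsilon\to0$ proves the lower bound on $\mathcal R_n$ in (iii).

*Direct estimation.* Take $t=\delta$, $L=\max(1,\delta/\sqrt{\rho_*})$ and $y=4$ in Proposition 1. Recall that $\theta^A(\delta)\ge c_0$ and $|\theta^Y(\delta)|\le2$. If $\Lambda=n^{o(1)}$, the ratio estimator therefore has error $O(\Lambda^{C_0}/\sqrt n)$, except with probability at most $1/8+o(1)$.

If $\liminf\rho>0$, balance makes $\Lambda$ bounded. This proves (i).

Suppose next that $k_n\to\infty$. The number $x=\min(k_n,1/\rho)$ satisfies $x\log(ex)\le\log n$, so $x=o(\log n)$. For those $n$ with $1/\rho\le k_n$, it follows that $\Lambda=n^{o(1)}$ and $\mathcal R_n\le n^{-1/2+o(1)}$.

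*Extrapolation.* For those $n$ with $k_n<1/\rho$, use $\hat\psi_k$ with $k=\lfloor k_n-2C_0\rfloor$. Now $\Lambda=e^k/\rho_*=n^{o(1)}$, and all the nodes $t_j$ lie in $(0,1]$. Below, $C$ depends only on $\delta$, $b$ and $c_0$.

Apply Proposition 1 with $y=4\sqrt k$. Except with probability at most $1/8+o(1)$, all $2k$ estimates in (4) have error at most $\epsilon_n=4\sqrt k\,\Lambda^{C_0}/\sqrt n$. We work on this event.

The functions $F^B(z)=n^{-1}\sum_i\mathbb E\{(B_i-\mathbb EB_i)e^{z\varepsilon_i}\}$ form a pair in $\mathcal G$, and $F^B(t)=m(t)\theta^B(t)$ for real $t$. For this pair, (4) is at most $C\epsilon_n$. The same then holds for the selected pair. The entire function $D=G^YF^A-G^AF^Y$ therefore satisfies
$$|D(t_j)|\le C\epsilon_n,\qquad |D(z)|\le8e^{|z|^2},\qquad |\hat\psi_k-\psi|\le|D(\delta)|/c_0^2 .$$

Interpolate $D$ at $t_1,\dots,t_k$. The Lagrange formula with remainder gives
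$$|D(\delta)|\le(1+\delta)^k\Big\{C\epsilon_n\sum_j\prod_{l\ne j}|t_j-t_l|^{-1}+\sup_{[0,1+\delta]}\frac{|D^{(k)}|}{k!}\Big\}.$$
The sum equals $\{2\sqrt{k/\rho_*}\}^{k-1}/(k-1)!$, which is at most $(2e)^k(k\rho_*)^{-k/2}$. Cauchy's estimate on circles of radius $\sqrt k$ bounds the supremum by $C^kk^{-k/2}$.

By balance and $\rho^{-k_n}\le n$,
$$\epsilon_n\rho_*^{-k/2}\le C^k\rho^{-C_0-k/2}/\sqrt n\le C^k .$$
Hence $\mathcal R_n\le C^kk^{-k/2}=\exp[-\{\frac12+o(1)\}k_n\log k_n]$. Together with the direct bound, this proves (iii) and the sufficiency in (ii). ∎

### A.6 Proof of Theorem 3

(i) Constants here depend only on $\delta$ and $b$. The Hermite coefficients of $w_r$ are $(\delta/r)^l/\sqrt{l!}$ for $l\ge1$, and zero for $l=0$. Thus
$$\langle w_r,w_1\rangle=e^{\delta^2/r}-1,\qquad \sum_l\langle w_r,H_l\rangle^2y^l=e^{\delta^2y/r^2}-1 .$$
The second expression is Lipschitz in $y\in[0,1]$, uniformly over $r\in[b,1]$.

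Let $S$ be as in Lemma 2(b). Since $r_i(S)\ge\rho_i$, Lemma 1(a) gives $n^{-1}\sum_i\mathbb E|r_i(S)-\rho_i|\le2\eta$. Consequently,
$$\frac1n\sum_i\sum_l\langle w_{\rho_i},H_l\rangle^2\,\mathbb E\{r_i(S)^l\}\le\sigma_n^2+C\eta .\tag{10}$$

Choose a smooth, compactly supported $\chi$ such that $(1-\chi)w_r$ has $L^2(\phi)$ norm at most $\eta$ for all $r\in[b,1]$. Replacing $w_{\rho_i}$ by $\chi w_{\rho_i}$ changes the left side of (10) by $O(\eta)$.

The functions $f_i=n^{-1/2}\chi w_{\rho_i}$ are admissible for large $n$. By (2) and Lemma 2(b),
$$\Delta_n:=\sqrt n\,\eta\kappa\,\psi=\sigma_n^2+O(\eta),\qquad \limsup_n\mathrm{KL}(\bar P_f\,\|\,\bar P_0)\le\tfrac12(\sigma^2+C\eta).$$
Pass to a subsequence on which $\Delta_n\to\Delta$.

Convergence along every sequence of $\beta$ is uniform in $\beta$, so it persists under mixtures. Choose $\tau_n$ so large that the distances in Lemma 2(a) tend to zero. Under the two product laws in that lemma, $\sqrt n\,\eta\kappa\,\hat\psi$ then converges to $N(\Delta,v)$ and $N(0,v)$ respectively.

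Data processing and weak lower semicontinuity of the divergence give $\Delta^2\le v(\sigma^2+C\eta)$. Since $e^{\delta^2}-1\le\sigma^2\le e^{\delta^2/b}-1$, this proves (i).

(ii) Let $\mu_i=\mathbb E(Y_i\mid Z_i,A_i)$, which is uniformly $O(n^{-1/2})$ by (1). By (3) and Lemma 3, $\sum_i\mu_i(W_i-1)$ has mean $n\theta^Y(\delta)$ and variance $O(1)$.

We have $\mathbb EW_i=1$ and $\mathbb EW_i^2=e^{\delta^2/\rho_i}$. Lemma 3 at $t=\delta$ and $t=2\delta$ therefore shows that, in probability,
$$\frac1n\sum_i(W_i-1)^2\to\sigma^2,\qquad \frac1n\sum_iA_i(W_i-1)\to\eta\kappa .$$
Given $(Z,A)$, the variables $Y_i-\mu_i$ are independent, centered and bounded, with variances $1-\mu_i^2$. Also $n^{-3/2}\sum_i\mathbb E|W_i-1|^3\to0$. The conditional Lyapunov theorem gives
$$n^{-1/2}\sum_i(Y_i-\mu_i)(W_i-1)\rightsquigarrow N(0,\sigma^2).$$
Since $\sqrt n\,\psi=O(1)$, Slutsky's lemma completes the proof. ∎

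### A.7 Proof of Proposition 2

We first show that every unit satisfies the moment bound of Lemma 1(b) after averaging over $\mathbf X$. This is trivial if $\rho\ge1/512$, so assume $\rho<1/512$.

The range of $M$ is a uniformly distributed subspace of dimension $n-p$. Given $S$ with $\nu=|S\cup\{i\}|\ge n/4$, the variable $r_i(S)$ therefore has the Beta distribution with parameters $(n-p)/2$ and $(\nu-n+p)/2$. For $k\le60(n-p)$, its $k$th moment is
$$\prod_{j=0}^{k-1}\frac{n-p+2j}{\nu+2j}\le(512\rho)^k .$$
By Hoeffding's inequality, $P(\nu<n/4)\le e^{-n/8}\le2^{1-1/(128\rho)}$. Hence $\mathbb E\{r_i(S)^k\}\le\omega_k$.

Now repeat the proof of Theorem 1 with $f_i=\lambda g$ for all units. Apply Lemma 2 conditionally on $\mathbf X$ and average. This proves the first claim.

The restriction on $k$ does not affect Section A.5. If $n-p\le\sqrt n$, the choices $k=1,2$ suffice. Otherwise, every $k$ used there is $O(\log n)$ and so is eventually allowed.

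The upper bounds are needed only when $n-p=n^{1-o(1)}$. Each $\rho_i$ is distributed as $\chi^2_{n-p}/(\chi^2_{n-p}+\chi^2_p)$, so chi-squared tail bounds give $\rho_*\ge\rho/2$ with probability tending to one. The fixed-design versions of $\theta^A(\delta)$ and $\theta^Y(\delta)$ are averages of bounded i.i.d. terms. They thus differ from their population values by $O_P(n^{-1/2})$, uniformly over the model. Apply the estimators of Section A.5 conditionally on $\mathbf X$, with $c_0/2$ in place of $c_0$. Their failure probability of $1/8+o(1)$ leaves room for this sampling error. ∎
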